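# The price of omitting tie variables from binary programs for Kemeny rank aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two integer programs are commonly compared for Kemeny aggregation of rankings with ties. The model of Brancotte et al. has a tie variable for each pair of alternatives. The model of Yoo and Escobedo (GKBP) omits these variables, and it is smaller, has a tighter relaxation, and is faster in experiments. This work shows that the omission can nevertheless cost almost as much as complete enumeration. We study branch-and-bound trees that branch on the variables of the model and prove exact optimality. We construct profiles with $n$ alternatives and polynomially many judges on which the older model has a tree with at most $n^3$ leaves, whereas every tree for GKBP has $(n!)^{1-o(1)}$ leaves. The profiles have a unique consensus and no nontrivial Condorcet partition. We also allow GKBP to use all valid inequalities on at most $k$ alternatives, together with any $2^k$ valid inequalities chosen before the profile. Its worst-case tree size is then $(n/k)^n$, up to factors $(\log n)^{O(n)}$. Finally, we construct profiles that GKBP solves at the root and on which the older model, without added cuts, needs $(n!)^{1-o(1)}$ leaves.

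*Key words:* Group decision-making; Rank aggregation; Weak order polytope; Branch and bound; Lower bounds.

## 1. Introduction

A group that must order a set of proposals, patients, or search results usually starts from conflicting individual rankings. Kemeny and Snell (1962) proposed resolving the conflict with a ranking at minimum total distance from the inputs. Their framework permits ties, which matter whenever judges cannot distinguish some of the alternatives. Computing the consensus is NP-hard (Bartholdi et al. 1989), and exact solutions are usually obtained by applying branch and bound to an integer program. The choice of that program is therefore a central question.

Brancotte et al. (2015) gave a formulation with three binary variables per pair of alternatives: one for each strict preference and one for a tie. Yoo and Escobedo (2021) introduced the Generalized Kemeny-aggregation Binary Programming formulation (GKBP), which has two variables per pair and uses the basic facets of the weak order polytope (Fiorini and Fishburn 2004). They observed much shorter solution times. They also introduced the Non-strict Extended Condorcet Criterion (NXCC) for splitting instances, and they named valid inequalities as a route to further gains. Both directions have since been pursued. Escobedo and Yasmin (2021) derived large classes of facets, and Kawashima and Sukegawa (2026) refined NXCC.

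Less is known about the limits of this approach. Davis-Stober et al. (2018) described the weak order polytope by an extended formulation of size $O(3^n)$ and showed that exponential size is necessary. For other integer programs, Jeroslow (1974) and Chvátal (1980) proved exponential lower bounds on variable branching. Basu et al. (2022) showed that the sparsity of disjunctions can change tree size exponentially, and Dey et al. (2023) proved exponential bounds for general disjunctions. It is thus well understood that the available disjunctions can matter. We know of no earlier superexponential lower bound for either ranking formulation, and of no separation between their tree sizes.

This paper makes three contributions, all concerning exact optimality proofs that branch on the variables of a model. First, it constructs profiles on which GKBP needs $(n!)^{1-o(1)}$ leaves. There are only $n!\,2^{O(n)}$ rankings in total. On the same profiles, the older formulation needs at most $n^3$ leaves, and GKBP needs at most $n^2$ once the tie variables are restored. Restoring a preselected fraction $\rho<1$ of them still leaves a worst case of at least $(n!)^{1-\sqrt\rho-o(1)}$.

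Second, it determines how much a broad class of valid inequalities can help. Suppose that GKBP may use all inequalities on at most $k$ alternatives, as well as a preselected list of $2^k$ inequalities of arbitrary density. For $k=n^{\theta+o(1)}$ with $0\le\theta<1$, its worst-case tree size is $(n!)^{1-\theta+o(1)}$.

Third, it proves a separation of the same magnitude in the opposite direction. Hence neither published formulation dominates the other, while GKBP with tie variables dominates both.

Section 2 defines the formulations and their search trees. Section 3 proves the lower bound for GKBP and a matching upper bound. Section 4 proves the opposite separation. Section 5 discusses the limitations of the results.

## 2. Formulations and search trees for Kemeny aggregation

Throughout, rankings are complete and may contain ties, logarithms have base 2, and $n$ is sufficiently large. Table 1 collects the notation.

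| Symbol | Meaning |
|---|---|
| $V$ | The set of alternatives $\{1,\dots,n\}$ |
| $y_{ij}(r)$ | 1 if ranking $r$ places $i$ before $j$ or ties them, and 0 otherwise |
| $x_{i<j}$, $x_{i=j}$ | Indicators that $i$ is strictly before $j$, and that $i$ is tied with $j$ |
| $\delta_{ij}$ | The difference $x_{i<j}-x_{j<i}$ |
| $c_{ij}$ | The sum of $2y_{ij}(r)-1$ over the input rankings $r$ |
| $F(y)$ | The objective $\sum_{i\ne j}c_{ij}y_{ij}$ |
| $e_{ij}$ | The unit vector of coordinate $y_{ij}$ |
| $\lambda$ | $\lceil\log n\rceil$ |

**Table 1** Symbols and notation

### 2.1. Two exact formulations

The Kemeny-Snell distance between $r$ and $r'$ is $\|y(r)-y(r')\|_1$. Minimizing the total distance to the inputs is therefore equivalent to maximizing $F$. GKBP does so over binary $y$ subject to

$$y_{ij}+y_{jl}-y_{il}\le1, \tag{1a}$$
$$y_{ij}+y_{ji}\ge1, \tag{1b}$$

for all distinct $i,j,l$. The formulation of Brancotte et al. (2015), which we call BIP, has binary $x$ subject to

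$$x_{i<j}+x_{j<i}+x_{i=j}=1, \tag{2a}$$
$$x_{i<j}+x_{j<l}-x_{i<l}\le1, \tag{2b}$$
$$1-x_{i=l}\le2(1-x_{i=j})+2(1-x_{j=l}). \tag{2c}$$

We identify the two spaces through

$$x_{i<j}=1-y_{ji},\qquad x_{i=j}=y_{ij}+y_{ji}-1. \tag{3}$$

As in Yoo and Escobedo (2021), BIP is given the Kemeny-Snell objective, so it also maximizes $F$.

The linear relaxation of GKBP is contained in that of BIP. Indeed, (1a) states that $x_{i<l}\le x_{i<j}+x_{j<l}$ for all distinct indices. Adding the reversed inequality gives (2c), and $x_{i<j}\le x_{i<l}+x_{l<j}\le x_{i<l}+1-x_{j<l}$ gives (2b).

Let GKBP$^+$ be GKBP with all tie variables $x_{i=j}$ added as binary variables through (3). It has the same relaxation as GKBP.

### 2.2. Branch-and-bound trees

**Definition 2.1** *In a tree for a formulation, each internal node selects a binary variable, and its two children fix that variable to 0 and to 1. A node contains the rankings that satisfy all fixings on its path. A node is closed if no point of its relaxation has a larger value of $F$ than an optimal ranking. A tree solves a profile if all its leaves are closed.*

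A lower bound in this model applies to every variable selection rule and node order, even when an optimal ranking is supplied in advance. A tree that solves a profile for GKBP or for BIP also solves it for GKBP$^+$.

**Definition 2.2** *Let $H$ be a set of pairs, let $\mathcal C$ be a list of linear inequalities in $y$ valid for all rankings, and let $k\ge3$. The model GKBP$(H,\mathcal C,k)$ is GKBP with three additions:*

1. *the tie variables of the pairs in $H$;*
2. *the inequalities in $\mathcal C$;*
3. *at every node, all local cuts, that is, all linear inequalities that involve at most $k$ alternatives and are valid for the rankings contained in that node.*

Constraints (1a) and (1b) and the variable bounds are themselves local cuts.

### 2.3. Deriving profiles from objective functions

NXCC splits $V$ into ordered parts when a decisive majority prefers each member of an earlier part to each member of a later part. In our notation, $i$ decisively beats $j$ exactly when $c_{ji}<0$. We call a profile *indecomposable* if the arcs $(i,j)$ with $c_{ij}>0$ form a strongly connected digraph. Such a profile has no nontrivial NXCC partition, and the refinement of Kawashima and Sukegawa (2026) does not split it either.

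The next lemma is a version of the construction of McGarvey (1953).

**Lemma 2.3** *Let $f=\sum_{i<j}(\alpha_{ij}\delta_{ij}+\beta_{ij}x_{i=j})$, where the coefficients are integers and $\beta_{ij}\ge0$. Let $r^*$ be a ranking and put $y^*=y(r^*)$. There is a profile with $1+2n^3\sum_{i<j}(|\alpha_{ij}|+\beta_{ij})$ judges such that, for every $y$ in the unit cube:*

*(a) if $f(y)\le f(y^*)$ and $y\ne y^*$, then $F(y)<F(y^*)$;*

*(b) if $f(y)\ge f(y^*)+1/n$, then $F(y)>F(y^*)$.*

*Moreover, $c_{ij}>0$ whenever $y_{ij}$ has a positive coefficient in $f$.*

*Proof.* See Appendix A.

## 3. A factorial lower bound for GKBP

**Theorem 3.1** *There is an absolute constant $c>0$ with the following property. Let $n$ be sufficiently large, let $3\le k\le n$, let $H$ be any set of pairs, and let $\mathcal C$ be any list of at most $2^k$ valid inequalities. Then there is an indecomposable profile with $O(n^8)$ judges and a unique optimal ranking such that:*

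*(i) it is solved by a tree with at most $n^2$ leaves for GKBP$^+$, and by a tree with at most $n^3$ leaves for BIP;*

*(ii) every tree that solves it for GKBP$(H,\mathcal C,k)$ has at least*

$$c^n\left(\frac{n}{k\log^3n}\right)^{n-\sqrt{2|H|}}$$

*leaves.*

The construction gives most alternatives many equally good positions. It also rewards ties between alternatives whose good positions interleave but never coincide. Branching on a tie variable rules out one such reward directly. Without that variable, the relaxation keeps part of the reward until one of the two alternatives has been located almost exactly.

### 3.1. Deriving the instances

Put

$$Q=\left\lfloor\frac{n}{\lambda^2+\lambda}\right\rfloor,\qquad S=\lambda Q,\qquad N=\lambda S.$$

Designate $S-1$ alternatives as *markers* $m_1,\dots,m_{S-1}$, and call the others *items*. Designate $N$ items as *active* and the rest as *spare*. For large $n$, we have $N\ge n-2n/\lambda$ and $S\le n/\lambda$.

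When the markers appear in index order, they delimit $S$ *slots*. Slot $j$ lies between $m_{j-1}$ and $m_j$, and the first and last slots are open at one end. For $1\le q\le Q$, *period* $q$ consists of the slots $j$ with $(q-1)\lambda<j\le q\lambda$, the items in them, and the markers $m_j$ with these indices.

A *coloring* gives each slot and each item one of $\lambda$ colors, subject to three rules:

- The slots of each period have distinct colors.
- Each color is given to exactly $S$ active items.
- Spare items have the color of slot 1.

A ranking is *regular* if it is strict, has the markers in order, and places each item in a slot of its own color. Let $E$ be the set of pairs of items with different colors.

For an item $a$, use the conventions $\delta_{m_0a}=1$ and $\delta_{m_Sa}=-1$, and define

$$w_{aj}=\tfrac12(\delta_{m_{j-1}a}-\delta_{m_ja}),\qquad \varphi_a=\sum_{j:\ \text{slot }j\text{ has the color of }a}w_{aj}.$$

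Thus $\sum_jw_{aj}=1$ identically. In a regular ranking, $w_{aj}$ indicates that $a$ lies in slot $j$. Let

$$f=n^4\sum_{j=1}^{S-2}\delta_{m_jm_{j+1}}+2n^2\sum_a\varphi_a+\sum_{\{a,b\}\in E}x_{a=b}. \tag{4}$$

All regular rankings give $f$ the same value $f_0$. Up to an additive constant, $f$ has the form required by Lemma 2.3, and its coefficients have absolute sum $O(n^5)$. The *profile of the coloring* is obtained from that lemma with any regular ranking as $r^*$.

This profile is indecomposable, because the following arcs have positive coefficients in $f$:

- both arcs of each pair in $E$;
- each arc $(m_j,m_{j+1})$;
- the arc $(a,m_1)$, when $a$ has the color of slot 1;
- the arc $(m_{S-1},a)$, when $a$ has the color of slot $S$.

### 3.2. Deriving small trees from tie variables

**Lemma 3.2** *For every coloring, $r^*$ is the unique optimal ranking of its profile, and statement (i) of Theorem 3.1 holds.*

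*Proof.* We construct trees in which $f\le f_0$ throughout the relaxation of every leaf. Every ranking lies in some leaf, so both claims then follow from Lemma 2.3(a). Constraints (2a)–(2c) hold in both relaxations.

First, branch on $x_{m_j<m_{j+1}}$ for $j=1,\dots,S-2$, always continuing in the 1-child. In a 0-child, the first term of (4) is at most $n^4(S-3)$. Since $|w_{aj}|\le1$, the other terms total at most $2n^3Q+n^2/2\le n^4$. Hence $f\le f_0$ there.

In the remaining node, (2b) makes $\delta_{m_ja}$ nonincreasing in $j$. From now on, therefore, $w_{aj}\ge0$ and $\varphi_a\le1$.

Second, branch on $x_{a=b}$ for each $\{a,b\}\in E$, always continuing in the 0-child. In the last 0-child, the third term of (4) vanishes, so $f\le f_0$. It remains to treat a child in which $x_{a=b}=1$.

For GKBP$^+$, constraint (1a) gives $w_{aj}=w_{bj}$ for every $j$. The two items have different colors, so $\varphi_a+\varphi_b\le1$ and $f\le f_0-2n^2+|E|\le f_0$. The tree has $S-1+|E|\le n^2$ leaves.

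For BIP, we use the following implications, valid whenever $x_{u=v}=1$:

$$x_{m<u}=1\ \Longrightarrow\ \delta_{mv}\ge\tfrac12,\qquad x_{u<m}=1\ \Longrightarrow\ \delta_{mv}\le-\tfrac12. \tag{5}$$

For the first, (2b) gives $x_{v<m}=0$, and (2c) gives $1-x_{m=v}\ge1/2$. The second is symmetric.

Now branch in turn on $x_{a<m_1},x_{a=m_1},x_{a<m_2},x_{a=m_2},\dots$, stopping at the first variable fixed to 1. This produces $2S-1$ leaves of two kinds.

- The fixings place $a$ in a slot $j$. Then $w_{aj}=1$, and (5) gives $w_{bj}\ge1/2$.
- The fixings give $x_{a=m_j}=1$. Then (2c) gives $x_{b=m_j}=1$. For $v\in\{a,b\}$, we have $\delta_{m_jv}=0$. Also $\delta_{m_{j-1}v}\ge1/2$, by (5) or by the convention for $j=1$. Hence $w_{aj},w_{bj}\ge1/4$.

In both cases, slot $j$ has the wrong color for at least one of the two items. Therefore $f\le f_0-n^2/2+|E|\le f_0$. The tree has $S-1+|E|(2S-1)\le n^3$ leaves. ■

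### 3.3. Deriving the lower bound

We choose the coloring at random so that the list $\mathcal C$ cannot anticipate it.

Call a strict ranking *balanced* if the markers are in order, every slot contains exactly $\lambda$ active items, the spare items are in slot 1, and the items within each slot appear in index order. Choose a balanced ranking $r$ uniformly. Independently of $r$ and of the other periods, color the slots of each period by a uniformly random bijection. Give each item the color of its slot in $r$.

Conditional on the resulting coloring, $r$ is uniform on the set $\mathcal R$ of balanced regular rankings. For every coloring,

$$|\mathcal R|=\left(\frac{(\lambda Q)!}{(\lambda!)^Q}\right)^{\lambda}\ge(Q/e)^N. \tag{6}$$

Put $K=k\lambda$. Consider active items $a,b$ that lie in different slots of the same period $q\le Q-K$ of $r$. For $1\le i\le K$, obtain $r^i$ from $r$ by moving each of $a,b$ to the front of the slot of its color in period $q+i$. Each $r^i$ is regular. Call the pair *exceptional* if either of the following holds:

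- **(E1)** One of the two orders of $a$ and $b$ occurs in fewer than $k$ of $r^1,\dots,r^K$.
- **(E2)** Some inequality $\pi\cdot y\le\pi_0$ in $\mathcal C$ has slack less than $(\pi_{ab}+\pi_{ba})/2$ at all of $r^1,\dots,r^K$.

**Lemma 3.3** *Conditional on $r$, each such pair is exceptional with probability at most $\lambda^{-2}$.*

*Proof.* Condition also on the colors in period $q$, which determine those of $a$ and $b$. In each period $q+i$, condition on the unordered pair of slots having these two colors. The assignments of $a,b$ to these slots are then $K$ independent fair choices. Since $k\le K/4$, Hoeffding's inequality bounds the probability of (E1) by $2e^{-K/8}$.

Fix $i$, and let $u,u'$ be the two possible rankings $r^i$. Let $v$ be the ranking in which $a$ and $b$ are instead tied with each other at the front of the first of the two slots. Define $v'$ likewise for the second slot. Then

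$$y(v)+y(v')=y(u)+y(u')+e_{ab}+e_{ba}.$$

A valid inequality has nonnegative slack at $v$ and $v'$. Its slacks at $u$ and $u'$ therefore sum to at least $\pi_{ab}+\pi_{ba}$, so one of them is at least half this amount. Consequently, a fixed inequality causes (E2) with probability at most $2^{-K}$.

The total probability is at most $2e^{-K/8}+2^{k-K}$. This is at most $\lambda^{-2}$ for large $n$. ■

Now fix a coloring and a node of a tree for GKBP$(H,\mathcal C,k)$ that contains some $r\in\mathcal R$. Since $r$ is strict, every tie variable fixed at the node equals 0. Let $D$ be the digraph with an arc $(u,v)$ whenever the node fixes $y_{uv}=1$ or $y_{vu}=0$. This digraph depends only on the node. It is acyclic because its arcs point forward in $r$.

For an active item $a$, let $q(a)$ be its period in $r$. Let $q^+(a)$ be the earliest period containing an out-neighbor of $a$ in $D$, or $Q$ if there is none. Call $a$ *loose* if $q^+(a)-q(a)>K$.

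**Lemma 3.4** *Suppose that $a,b$ are loose items of different colors in the same period of $r$. If $\{a,b\}$ is neither in $H$ nor exceptional, then the node is not closed.*

*Proof.* Let $q$ be their period. Looseness implies that $q+K<Q$ and that $D$ has no arc between $a$ and $b$. Since $\{a,b\}\notin H$, no variable of this pair is fixed.

Move $a$ and $b$ to the fronts of any slots in periods $q+1,\dots,q+K$, possibly tying them with each other. Both items move later, neither reaches one of its out-neighbors, and no other tie is created. Hence the node contains every ranking obtained in this way. Define

$$\bar y=\frac1K\sum_{i=1}^Ky(r^i),\qquad z=\bar y+\frac{e_{ab}+e_{ba}}{2K}.$$

The point $z$ satisfies the fixings. It satisfies each inequality in $\mathcal C$, since the failure of (E2) gives slack at least $(\pi_{ab}+\pi_{ba})/(2K)$ at $\bar y$.

Consider a local cut on a set $U$ with $|U|\le k$. If $U$ does not contain both items, then $z$ and $\bar y$ agree on $U$, so $z$ satisfies the cut.

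Otherwise, $U\setminus\{a,b\}$ meets at most $k-2$ periods. Because (E1) fails, some $r^i$ places $a$ before $b$ in a period that avoids $U\setminus\{a,b\}$. In this ranking, move $b$ into a tie with $a$. On $U$, this changes only $y_{ba}$, from 0 to 1. In the same way, another $r^{i'}$ can be modified so that only $y_{ab}$ changes on $U$, again from 0 to 1.

Thus $\bar y+(e_{ab}+e_{ba})/K$ agrees on $U$ with an average of rankings contained in the node. The point $z$ is the midpoint of this vector and $\bar y$, so it satisfies the cut.

We have shown that $z$ lies in the relaxation of the node. Finally, $f(z)=f_0+1/K\ge f_0+1/n$. By Lemmas 2.3(b) and 3.2, the node is not closed. ■

It remains to show that a closed node contains few rankings. We record each item by its distance to its earliest successor. This encoding is a discrete form of the transfer map of Stanley (1986).

*Proof of Theorem 3.1.* By Section 3.1 and Lemma 3.2, it suffices to find a coloring that satisfies (ii). Put

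$$h=\sqrt{2|H|}\le n,\qquad B=\frac{Q}{K+1}.$$

For large $n$, we have $n/(4k\lambda^3)\le B\le n$. We prove a lower bound of $2^{-O(n)}B^{n-h}$. This is trivial when $B<1$, so assume $B\ge1$.

Let $X$ count the pairs of active items that lie in different slots of one period of $r$ and are either exceptional or in $H$. Two given active items share a period with probability at most $1/Q$. By Lemma 3.3,

$$\mathbb E X\le\mu:=\frac{h^2+(n/\lambda)^2}{2Q}.$$

Fix a coloring for which the conditional expectation of $X$ is at most $\mu$. Let $\mathcal R'$ consist of the rankings in $\mathcal R$ with $X\le(1+1/\lambda)\mu$. Markov's inequality gives $|\mathcal R'|\ge|\mathcal R|/(\lambda+1)$.

Consider a closed leaf and a ranking $r\in\mathcal R'$ contained in it. Let $\ell_q$ be the number of loose items in period $q$, and let $X_q$ be the contribution of this period to $X$. The period has $\lambda$ active items of each color. It therefore has at least $\ell_q(\ell_q-\lambda)/2$ pairs of loose items with different colors. By Lemma 3.4, all these pairs are counted in $X_q$, so $\ell_q\le\lambda+\sqrt{2X_q}$. By the Cauchy-Schwarz inequality, the total number $\ell$ of loose items satisfies

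$$\ell\le S+\sqrt{2QX}\le\frac n\lambda+\left(1+\frac1{2\lambda}\right)\left(h+\frac n\lambda\right)\le h+\frac{3n}{\lambda}. \tag{7}$$

Record the following information about $r$:

- the set of loose items;
- the period $q(a)$ of each loose item;
- the difference $q^+(a)-q(a)\in\{0,\dots,K\}$ for every other active item.

Given the leaf, this record determines $r$. The periods of markers and spare items are known. Process the active items in reverse topological order of $D$. When $a$ is reached, the periods of all its out-neighbors are known, so the record yields $q(a)$. Periods and colors then determine the balanced regular ranking.

By (7), the leaf contains at most $2^N(K+1)^NB^{h+3n/\lambda}$ members of $\mathcal R'$. Every member of $\mathcal R'$ lies in some leaf. Using (6), the number of leaves is at least

$$\frac{B^{N-h-3n/\lambda}}{(\lambda+1)(2e)^N}\ \ge\ \frac{B^{n-h-5n/\lambda}}{(\lambda+1)(2e)^n}\ \ge\ \frac{B^{n-h}}{(\lambda+1)(64e)^n},$$

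where the last step uses $B^{1/\lambda}\le2$. ■

### 3.4. A matching upper bound

**Theorem 3.5** *There is an absolute constant $C$ such that, for $3\le k\le n$, every profile is solved by a tree for GKBP$(\emptyset,\emptyset,k)$ with at most $(Cn\log n/k)^n$ leaves.*

*Proof.* See Appendix B.

Since $n!=n^{(1-o(1))n}$, Theorems 3.1 and 3.5 give the following corollary. Here the *worst-case size* of a model is the maximum, over all profiles, of the number of leaves in a smallest tree that solves the profile.

**Corollary 3.6** *Fix $0\le\theta<1$ and $0\le\rho<1$. Suppose that $k\ge3$, $k=n^{\theta+o(1)}$, and $|\mathcal C|\le2^k$.*

*(a) The worst-case size of GKBP$(\emptyset,\mathcal C,k)$ is $(n!)^{1-\theta+o(1)}$.*

*(b) If $|H|\le\rho\binom n2$, the worst-case size of GKBP$(H,\mathcal C,k)$ is at least $(n!)^{(1-\theta)(1-\sqrt\rho)-o(1)}$.*

In particular, no preselected polynomial-size list of facets, however dense, lowers the worst-case size of GKBP below $(n!)^{1-o(1)}$.

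## 4. A factorial lower bound for the formulation of Brancotte et al.

BIP has the tie variables but a weaker relaxation. This section shows that the factor 2 in (2c) can be just as costly as the missing variables.

We use a known bound on polytopes defined by differences of coordinates (Develin and Sturmfels 2004). A proof is included for completeness.

**Lemma 4.1** *Put $p_0=0$. A polytope in $\mathbb R^N$ defined by inequalities of the form $p_v-p_u\le d$, with $u,v\in\{0,\dots,N\}$, has at most $\binom{2N}{N}\le4^N$ vertices.*

*Proof.* See Appendix C.

**Theorem 4.2** *There is an absolute constant $c>0$ such that, for sufficiently large $n$, some indecomposable profile with $O(n^5)$ judges and a unique optimal ranking has the following properties. GKBP solves it at the root, whereas every tree that solves it for BIP has at least $(cn/\log n)^n$ leaves.*

*Proof.* In this proof, put $Q=\lfloor n/(2\lambda)\rfloor$, $M=2Q$, and $N=n-M$. Take markers $m_1,\dots,m_M$ and $N$ items, and let

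$$f=N\sum_{j=1}^{M-1}\delta_{m_jm_{j+1}}+\sum_a\sum_{j=1}^Mx_{a=m_j}.$$

A vector $p\in\{1,\dots,M\}^N$ describes the ranking in which the markers are strictly in order and item $a$ is tied with $m_{p_a}$. We also write $p_{m_j}=j$. All these rankings have value $f_0=NM$. Apply Lemma 2.3 with one of them as $r^*$. The profile is indecomposable, because both arcs between any item and any marker have positive coefficients.

*The root bound.* In the relaxation of GKBP, constraint (1a) gives, for each item $a$,

$$\sum_{j=1}^Mx_{a=m_j}=(y_{m_1a}+y_{am_M}-1)+\sum_{j<M}(y_{m_{j+1}a}+y_{am_j}-1)\le1+\sum_{j<M}y_{m_{j+1}m_j}.$$

Also $\delta_{m_jm_{j+1}}\le1-y_{m_{j+1}m_j}$. Summing gives $f\le f_0$. By Lemma 2.3(a), $r^*$ is the unique optimum and the root is closed.

*A polytope for each leaf.* Consider a tree that solves the profile for BIP. Each fixing translates into one of the conditions

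$$p_u\le p_v-1,\qquad p_u\ge p_v,\qquad p_u=p_v,\qquad p_u\ne p_v.$$

Associate with each leaf the polytope in $[1,M]^N$ defined by its conditions of the first three kinds. By Lemma 4.1, this polytope has at most $4^N$ vertices. We claim that each of the $Q^N$ disjoint sets

$$\prod_a\{2q_a-1,\,2q_a\},\qquad q\in\{1,\dots,Q\}^N,$$

contains a vertex of the polytope of some leaf.

Fix one such set $Z$ and descend from the root, shrinking $Z$ by equations $p_u=p_v$. These equations partition the alternatives into connected *blocks*. A block without a marker is *free*: it can take either of its two positions independently of the other blocks.

If the branching variable is constant on $Z$, follow the corresponding child. Otherwise, its alternatives $u,v$ lie in different blocks within the same two positions, and at least one of these blocks is free. Impose $p_u=p_v$, which leaves $Z$ nonempty, and follow the child consistent with this tie. The new fixing contributes a weak inequality or an equation that is tight on $Z$. Throughout the descent, all points of $Z$ satisfy the fixings.

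*No free block remains at the leaf.* Suppose that a free block $T$ remains. Take two points of $Z$ that differ only on $T$, and let $x^1,x^2$ be the vectors of their rankings. Define

$$z_{u<v}=\tfrac14\left(x^1_{u<v}+x^2_{u<v}\right)+\tfrac12\min\{x^1_{u<v},x^2_{u<v}\},$$

and define the tie coordinates by (2a).

The intersection of two transitive relations is transitive, so $z$ satisfies (2b). Let $d_{uv}$ be the average of $1-x^1_{u=v}$ and $1-x^2_{u=v}$. Then $d$ satisfies the triangle inequality, and

$$d_{uv}/2\le1-z_{u=v}\le d_{uv}.$$

This gives (2c) and the variable bounds.

No pair has opposite strict orders in the two rankings. Hence every variable on which they agree has the same value in $z$, so $z$ satisfies the fixings. Each item of $T$ has tie value $3/4$ with each of two markers. Therefore $f(z)=f_0+|T|/2$. By Lemma 2.3(b), the leaf is not closed, a contradiction.

*Counting.* Every block at the leaf thus contains a marker. The tight constraints collected during the descent determine the only point of $Z$, so this point is a vertex. This proves the claim. The tree has at least $(Q/4)^N$ leaves, and the theorem follows from $N\ge n-n/\lambda$ and $n/(4\lambda)\le Q\le n$. ■

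## 5. Conclusion

This paper compares two formulations of Kemeny aggregation by the sizes of their smallest search trees. Each can require almost complete enumeration on a profile for which the other has a polynomial-size tree. For GKBP, the difficulty persists under Condorcet partitioning, cuts on few alternatives, and preselected polynomial-size lists of dense cuts. Adding $\binom n2$ tie variables and their defining equations removes the difficulty on both families constructed here. This suggests testing GKBP$^+$ in a solver that is prevented from substituting those variables out.

The results have several limitations. They are worst-case statements and do not contradict the experiments of Yoo and Escobedo (2021). The profiles are specially constructed and have many judges. Their relative gaps are small, so a solver with a positive optimality tolerance may stop much earlier. The lower bounds do not cover general disjunctions, conflict learning, dense cuts generated from the profile, or arbitrary extended formulations.

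Two questions remain open here. One is whether a factorial separation occurs with a constant number of judges. The other is whether GKBP$^+$ solves every profile with at most $(n!)^{1-\eta}$ leaves for some constant $\eta>0$.

## Appendices

### A. Proof of Lemma 2.3

Fix distinct $i,j$ and a strict order $\sigma$ of the other alternatives. Consider two judges with rankings

$$(i,\ j,\ \sigma)\qquad\text{and}\qquad(\text{reverse of }\sigma,\ i,\ j).$$

Their contributions cancel outside the pair $\{i,j\}$, and they add $2\delta_{ij}$ to $F$. If both judges instead tie $i$ and $j$, they add $2x_{i=j}+2$.

Use $n^3|\alpha_{ij}|$ copies of the first pair of judges, exchanging $i$ and $j$ when $\alpha_{ij}<0$. Use $n^3\beta_{ij}$ copies of the second pair. Finally, add one judge with ranking $r^*$. On the unit cube,

$$F(y)-F(y^*)=2n^3\bigl(f(y)-f(y^*)\bigr)-\|y-y^*\|_1.$$

Since $\|y-y^*\|_1<n^2$, statements (a) and (b) follow. The last judge changes each $c_{ij}$ by only 1, which gives the final statement. ■

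### B. Proof of Theorem 3.5

For $i<j$, regard branching on $y_{ij}$ as a comparison. The value 1 means that $i$ precedes $j$, and the value 0 means that $j$ precedes $i$. By (1b), the outcome "$u$ precedes $v$" always forces $y_{uv}=1$. By (1a), these equalities propagate along chains.

A cycle of outcomes contains a step from a larger index to a smaller one. That step fixes the reverse variable to 0, while the rest of the cycle forces it to 1. The relaxation is then empty, and we stop. We may therefore run any comparison algorithm as a branching rule.

We seek sorted *pivots* such that every alternative is located among the pivots and each gap, including the two end gaps, contains at most $k$ alternatives. If $k<2\lambda$, sort all alternatives and make each a pivot. Otherwise, put $G=\lfloor k/(2\lambda)\rfloor$ and use regular sampling (Shi and Schaeffer 1992):

1. Divide the alternatives into $G$ nearly equal groups and sort each group.
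2. Sample every $\lambda$-th member of each group and sort the sample.
3. Take every $G$-th sample member as a pivot, and merge the pivot list with each group.

The last two steps use $O(n)$ comparisons. A gap contains at most $G-1$ sample members. A group with $s$ sample members in that gap has fewer than $(s+1)\lambda$ members there. Hence the gap has fewer than $(2G-1)\lambda<k$ members. In both cases, the total number of comparisons is at most $n\log(n\lambda/k)+O(n)$.

The location of each alternative among the pivots follows from chains of comparison outcomes. The corresponding forward variables therefore equal 1 in the relaxation. For each alternative, including each pivot, now branch on the reverse variable to the nearest other pivot on each side. This takes at most $2n$ more branchings and decides all ties with pivots.

Consider a leaf with a nonempty relaxation. By (1a), alternatives tied with a pivot have the same relations to all other alternatives as that pivot. The remaining alternatives of each gap form a block of size at most $k$, strictly between the neighboring pivots. Constraints (1a) and (1b) then determine every variable outside these blocks.

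The local cuts force the restriction of any feasible point to each block to be a convex combination of rankings of that block. Choosing these rankings independently expresses the whole point as a convex combination of rankings of $V$. The leaf is therefore closed. The tree has depth at most $n\log(n\lambda/k)+O(n)$, which proves the theorem. ■

### C. Proof of Lemma 4.1

The argument uses degree vectors of spanning trees, as in Postnikov (2009). Represent the inequality $p_v-p_u\le d$ by the arc $(u,v)$. At each vertex, choose $N$ linearly independent tight inequalities. Their arcs form a spanning tree on $\{0,\dots,N\}$. Its vector of out-degrees has $N+1$ nonnegative entries with sum $N$, so there are at most $\binom{2N}{N}$ such vectors.

Suppose that distinct vertices $p,p'$ have trees $\Gamma,\Gamma'$ with the same out-degrees. Put $\Delta=p-p'$, and let $U$ be the set of indices at which $\Delta$ is largest. Since $\Delta_0=0$ and $\Delta\ne0$, the set $U$ is nonempty and proper.

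Along an arc of $\Gamma$, the value of $\Delta$ cannot decrease. Arcs of $\Gamma$ that start in $U$ therefore end in $U$, so the out-degrees in $U$ sum to at most $|U|-1$.

Along an arc of $\Gamma'$, the value of $\Delta$ cannot increase. Arcs of $\Gamma'$ that start outside $U$ therefore end outside $U$, so the remaining out-degrees sum to at most $N-|U|$.

The total is at most $N-1$, a contradiction. ■
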